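# A short proof that $l_1$- and $l_\infty$-guarantees yield guarantees for all $l_p$-norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Croce and Hein determined the largest $l_p$-ball inside the convex hull of an $l_1$- and an $l_\infty$-ball, and used it to certify ReLU networks in all $l_p$-norms at once. Their proof works out the facets of the hull. We show that one clipped vector and one half-space are enough. The argument takes a few lines, uses only Hölder's inequality, and gives the exact radius for every $p\in[1,\infty]$.

## 1 Introduction

A classifier that is certified against perturbations in one norm can still be vulnerable in another. Croce & Hein (2020) showed that, within a linear region of a ReLU network, certificates for $l_1$ and $l_\infty$ control every norm in between. Their main theorem is an exact, dimension-free formula for the radius of the largest $l_p$-ball in the convex hull of the two certified balls. The same formula later motivated extreme norms adversarial training (Croce & Hein, 2022). Its proof determines which sets of vertices can span a facet, and then finds the facet normals by a rank analysis of a block matrix.

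The same polytope has been studied in optimization. Up to scaling, it is the unit ball of a norm of Watson (1992), also called the D-norm or CVaR norm (Gaudioso et al., 2020), and its faces are described by Deza et al. (2021). The constant in the theorem already occurs in the sharp comparison of this norm with the $l_2$-norm (Bertsimas et al., 2004) and with the $l_p$-norms (Gotoh & Uryasev, 2016; see the account in Kisiala, 2015, Chapter 6). The theorem can therefore also be assembled from those results.

In this paper we prove it directly, without determining the facets, the polar or the norm of the polytope. First, we write each point of the $l_p$-ball as an explicit convex combination by clipping its largest entries. Then we exhibit a half-space that rules out every larger radius. Finally, we deduce the guarantee for ReLU networks.

Clipping at an order statistic is a classical idea and is not ours. It is how one computes Peetre's $K$-functional for $(L^1,L^\infty)$ (Bennett & Sharpley, 1988, Chapter 2, Theorem 6.2), and it underlies the CVaR formula of Rockafellar & Uryasev (2000). Our contribution is the reduction of the whole proof to this step and one half-space. None of the results cited above is assumed.

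## 2 Linear regions and robustness of ReLU networks

We recall the setting of Croce et al. (2019) and Croce & Hein (2020). It is needed only for Section 4. Throughout, $\frac1p+\frac1q=1$ and $B_p(\epsilon)=\{x\in\mathbb R^d:\|x\|_p\le\epsilon\}$.

### 2.1 The linear region of a point

Let $f:\mathbb R^d\to\mathbb R^K$ be a ReLU network and $x$ an input. Freeze every unit in the state, active or inactive, that it has at $x$. The pre-activations then become affine functions of the input, and the output becomes an affine map $\tilde f$.

The *linear region* $Q(x)$ is the set on which the frozen pre-activations are nonnegative for the active units and nonpositive for the inactive ones. By induction over the layers, $f=\tilde f$ on $Q(x)$.

### 2.2 Distances to region and decision boundaries

Let $x$ be correctly classified with label $c$, so that $f_c(x)>f_s(x)$ for all $s\ne c$. As in Croce & Hein (2020), we assume that $x$ is not on the boundary of $Q(x)$.

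Let $h_j(z)=\langle v_j,z\rangle+a_j$ run through the signed pre-activations defining $Q(x)$ and the margins $\tilde f_c-\tilde f_s$, $s\neq c$. We discard the constant ones, which never change sign. (If none remain, the decision is the same everywhere.) Then all $h_j(x)>0$, and we set

$$\rho_p=\min_j\frac{h_j(x)}{\|v_j\|_q}. \tag{1}$$

In the notation of Croce and Hein, $\rho_p=\min\{d^B_p(x),|d^D_p(x)|\}$. The *robustness* $\mathbf r_p(x)$ is the infimum of $\|\delta\|_p$ over all admissible inputs $x+\delta$ with $f_s(x+\delta)\ge f_c(x+\delta)$ for some $s\ne c$.

## 3 Largest $l_p$-ball in the convex hull of an $l_1$- and an $l_\infty$-ball

Fix radii $0<\epsilon_\infty\le\epsilon_1\le d\epsilon_\infty$. Write $B_1=B_1(\epsilon_1)$, $B_\infty=B_\infty(\epsilon_\infty)$ and $C=\operatorname{conv}(B_1\cup B_\infty)$. Define

$$t=\frac{\epsilon_1}{\epsilon_\infty},\qquad k=\lfloor t\rfloor,\qquad \alpha=t-k,\qquad w=(\underbrace{1,\dots,1}_{k},\alpha,0,\dots,0)\in\mathbb R^d,$$

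where $w=(1,\dots,1)$ if $t=d$. Note that $\|w\|_\infty=1$ and $\|w\|_1=t$.

**Theorem 3.1** (Croce & Hein, 2020, Theorem 3.1). *Let $p\in[1,\infty]$ and*

$$r=\frac{\epsilon_1}{\|w\|_q}=\frac{\epsilon_1}{\left(\epsilon_1/\epsilon_\infty-\alpha+\alpha^q\right)^{1/q}}. \tag{2}$$

*Then $B_p(r)\subseteq C$ and $\inf_{x\in\mathbb R^d\setminus C}\|x\|_p=r$.*

For $p=1$ the denominator in (2) is read as $\|w\|_\infty=1$. The original statement has a minimum in place of the infimum. Since $C$ is closed, that minimum has to be taken over the closure of $\mathbb R^d\setminus C$, and our proof gives a point attaining it. We also allow the endpoints $\epsilon_1=\epsilon_\infty$ and $\epsilon_1=d\epsilon_\infty$, which can occur in Section 4.

The proof is in Appendix A.1, and the vector $w$ serves in both of its halves. For a sorted nonnegative vector $x$, clipping at the $(k+1)$-th entry splits it into a part $z$ below that level and an excess $y$, with

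$$\|y\|_1+t\|z\|_\infty=\langle w,x\rangle.$$

Hence $\langle w,x\rangle\le\epsilon_1$ puts such an $x$ in $C$. On the other hand, both balls satisfy this linear inequality, so a point violating it lies outside $C$.

The proof uses only that the $l_p$-norm is invariant under permutations and sign changes of the coordinates and has dual norm $l_q$. It thus gives the exact radius $\epsilon_1/\|w\|_*$ for every norm with these invariances, where $\|\cdot\|_*$ is its dual norm.

## 4 Robustness guarantees in all $l_p$-norms

The points of $Q(x)$ at which class $c$ has the highest score form a convex set. Applying Theorem 3.1 to the $l_1$- and $l_\infty$-balls inside this set gives the certificate.

**Theorem 4.1** (Croce & Hein, 2020, Theorem 4.1). *In the setting of Section 2, let $\alpha$ be the fractional part of $\rho_1/\rho_\infty$. For every $p\in[1,\infty]$,*

$$\mathbf r_p(x)\ \ge\ \frac{\rho_1}{\left(\rho_1/\rho_\infty-\alpha+\alpha^q\right)^{1/q}}. \tag{3}$$

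The proof is in Appendix B.1. No better bound follows from $\rho_1$ and $\rho_\infty$ alone. To see this, form $w$ with $t=\rho_1/\rho_\infty$ and take the binary affine classifier on $\mathbb R^d$ with margin $z\mapsto\rho_1-\langle w,z-x\rangle$. Its $l_p$-robustness at $x$ is $\rho_1/\|w\|_q$. This equals $\rho_1$ for $p=1$, $\rho_\infty$ for $p=\infty$, and the right-hand side of (3) in general.

## 5 Comparison with other proofs

The original is the only proof of Theorem 3.1 in this form that we know of in print. However, known facts give two shorter derivations, so we compare with these as well.

| Route | What has to be established |
|---|---|
| Facets (Croce & Hein) | Which vertices can share a facet; the rank of their matrix; the form of the normal; the distance to the facet |
| Polarity | The separation theorem; the vertices of $\{v:\lVert v\rVert_\infty\le1,\ \lVert v\rVert_1\le t\}$, or a majorization inequality; the maximum of $\lVert v\rVert_q$ on this set |
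| CVaR norm or $K$-functional | That $C/\epsilon_1$ is the unit ball of $\inf_{x=y+z}(\lVert y\rVert_1+t\lVert z\rVert_\infty)$; the value of this infimum for every $x$; its sharp comparison with $\lVert x\rVert_p$ |
| Appendix A.1 | One identity, followed by Hölder's inequality; one half-space containing both balls |

Each of the first three routes solves an auxiliary classification or optimization problem. The third is closest to ours and shares the clipping step. We omit the auxiliary norm, the identification of its unit ball, and the proof that clipping is the best splitting. The matching half-space makes all three unnecessary.

## 6 Conclusion

The exact $l_p$-radius of the convex hull of an $l_1$- and an $l_\infty$-ball follows from an explicit convex combination and an explicit half-space. The proof also explains the form of the answer: the denominator in (2) is the dual norm of the single vector $(1,\dots,1,\alpha,0,\dots,0)$, which does not depend on $p$.

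## References

- C. Bennett and R. Sharpley. *Interpolation of Operators*. Academic Press, 1988.
- D. Bertsimas, D. Pachamanova and M. Sim. Robust linear optimization under general norms. *Operations Research Letters* 32:510–516, 2004.
- F. Croce, M. Andriushchenko and M. Hein. Provable robustness of ReLU networks via maximization of linear regions. *AISTATS*, 2019.
- F. Croce and M. Hein. Provable robustness against all adversarial $l_p$-perturbations for $p\ge1$. *ICLR*, 2020. arXiv:1905.11213.
- F. Croce and M. Hein. Adversarial robustness against multiple and single $l_p$-threat models via quick fine-tuning of robust classifiers. *ICML*, 2022. arXiv:2105.12508.
- A. Deza, J.-B. Hiriart-Urruty and L. Pournin. Polytopal balls arising in optimization. *Contributions to Discrete Mathematics* 16(3):125–138, 2021. arXiv:2011.05607.
- M. Gaudioso, E. Gorgone and J.-B. Hiriart-Urruty. Feature selection in SVM via polyhedral $k$-norm. *Optimization Letters* 14:19–36, 2020.
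- J. Gotoh and S. Uryasev. Two pairs of families of polyhedral norms versus $\ell_p$-norms: proximity and applications in optimization. *Mathematical Programming* 156:391–431, 2016.
- J. Kisiala. *Conditional Value-at-Risk: Theory and Applications*. MSc thesis, University of Edinburgh, 2015. arXiv:1511.00140.
- R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk* 2(3):21–41, 2000.
- G. A. Watson. Linear best approximation using a class of polyhedral norms. *Numerical Algorithms* 2:321–335, 1992.

## A Largest $l_p$-ball in the convex hull of an $l_1$- and an $l_\infty$-ball

### A.1 Proof of Theorem 3.1

*Proof.* Rescale so that $\epsilon_\infty=1$ and $\epsilon_1=t=k+\alpha$. Then $r\|w\|_q=t$.

Let $\|x\|_p\le r$. Permutations and sign changes of the coordinates preserve $C$ and $\|\cdot\|_p$, so we may assume $x_1\ge\dots\ge x_d\ge0$. Put $\lambda=x_{k+1}$ (or $\lambda=0$ if $k=d$) and

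$$y=(x_1-\lambda,\dots,x_k-\lambda,0,\dots,0).$$

Then $\|x-y\|_\infty=\lambda$, and by Hölder's inequality

$$\|y\|_1+t\lambda=x_1+\dots+x_k+\alpha\lambda=\langle w,x\rangle\le\|w\|_q\|x\|_p\le t.$$

Thus $0\le\lambda\le1$ and $\|y\|_1\le(1-\lambda)t$, which gives

$$x=y+(x-y)\in(1-\lambda)B_1+\lambda B_\infty\subseteq C.$$

Conversely, since $\|w\|_\infty=1$ and $\|w\|_1=t$, the half-space $\{z:\langle w,z\rangle\le t\}$ contains $B_1$ and $B_\infty$, and hence $C$. Choose $u$ with $\|u\|_p=1$ and $\langle w,u\rangle=\|w\|_q$. For every $s>r$ we have $\langle w,su\rangle>t$, so $su$ is a point of norm $s$ outside $C$. The infimum is therefore $r$, and $ru$ attains it in the closure of $\mathbb R^d\setminus C$. $\square$

Explicitly, $u$ is the normalization of $(w_i^{q-1})_{i=1}^d$ for $1<p<\infty$. For $p=1$ it is $(1,0,\dots,0)$, and for $p=\infty$ it is $(1,\dots,1)$.

## B Robustness guarantees in all $l_p$-norms

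### B.1 Proof of Theorem 4.1

*Proof.* Let $r$ be the right-hand side of (3). By (1) and Hölder's inequality, the convex set

$$P=\{\delta\in\mathbb R^d: h_j(x+\delta)\ge0\text{ for all }j\}$$

contains $B_1(\rho_1)$ and $B_\infty(\rho_\infty)$. From $\|v_j\|_\infty\le\|v_j\|_1\le d\|v_j\|_\infty$ we get $\rho_\infty\le\rho_1\le d\rho_\infty$. Theorem 3.1 therefore applies and gives $B_p(r)\subseteq P$.

If $\|\delta\|_p<r$, then $\delta$ is an interior point of $P$, so each nonconstant affine function $h_j$ is strictly positive at $x+\delta$. Hence $x+\delta\in Q(x)$ and $f_c(x+\delta)>f_s(x+\delta)$ for all $s\ne c$. This proves $\mathbf r_p(x)\ge r$. $\square$
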